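\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,enumitem,hyperref}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}

\title{Maintaining Cliques in Communication Networks\\ Below the Square-Root Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a subgraph of a fixed $n$-node network changes in batches, and the nodes have to keep track of its $k$-cliques. Foerster, Korhonen, Paz, Rybicki and Schmid showed that a batch of $\alpha$ changes can be processed in $O(\alpha^{1/2})$ rounds of the batch dynamic \congest model. Is the square root necessary?

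The answer depends on the required output. For deterministic algorithms and every fixed $k\ge3$, we prove the following.
\begin{itemize}[nosep]
\item In $\alpha^{1/2-1/(24k+2)}\log^{O(1)}n$ rounds per batch, every node can learn how many $k$-cliques contain it, and every $k$-clique can be listed by some node. Such listing needs $\Omega(\alpha^{1/2-1/k}/\log n)$ rounds.
\item Every node can maintain its number of triangles in $\alpha^{1/4}\log^{O(1)}n$ rounds.
\item If every node must list all of its own $k$-cliques, the complexity is $\Theta(1+\alpha^{1/2}/\log n)$.
\end{itemize}
The upper bounds hold for each individual batch, on any network, and without advance knowledge of $\alpha$. As the model permits, the first two algorithms store the network topology at every node and use unrestricted local computation.
\end{abstract}

\section{Introduction}

In many networks the physical links stay in place for a long time, while the set of links that are active or reserved changes constantly. When the nodes depend on some structure in this changing subgraph, the time spent on updating it should be governed by the size of the change.

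\subsection{Input-dynamic clique problems}

Foerster et al.~\cite{FKPRS} formalised this setting as the \emph{batch dynamic} \congest model. A fixed graph $G$ carries the communication, edge labels mark a subgraph $H\subseteq G$, and each batch changes $\alpha$ labels. Their two principal algorithms concern minimum spanning trees and cliques. The running time of the first is optimal up to polylogarithmic factors, but the second leaves a polynomial gap. Every node can list its $k$-cliques in $O(\alpha^{1/2})$ rounds, whereas their lower bound for \emph{clique detection}, in which every node decides whether it lies in a $k$-clique, is $\Omega(\alpha^{1/4}/\log\alpha)$ for $k\ge4$. To our knowledge, the upper bound has not been improved since, even for detecting triangles.

We distinguish three problems.
\begin{enumerate}[noitemsep]
\item \emph{Membership listing:} every node outputs all $k$-cliques of $H$ that contain it. This is the problem solved by the enumeration algorithm of~\cite{FKPRS}.
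\item \emph{Local counting:} every node outputs the number of $k$-cliques of $H$ that contain it. This solves clique detection.
\item \emph{Listing:} the nodes output lists whose union is the set of $k$-cliques of $H$. This is the usual enumeration problem of the static \congest model.
\end{enumerate}

\subsection{Why the square root is an obstacle}

The algorithm of~\cite{FKPRS} keeps every node up to date about all edges between its neighbours. This can take $\Omega(\alpha^{1/2}/\log n)$ rounds, so a polynomially faster algorithm must stop while some nodes still hold outdated information. The next batch may consist of a single change. It must then be processed almost immediately, although its effect depends on the edges that earlier batches left unreported. Our main result is a data structure that handles such leftovers from batches of all sizes at once.

\section{Contributions}

Throughout, $k\ge3$ is a constant and $\tO$ hides factors polylogarithmic in $n$. All our algorithms are deterministic, and their running times are worst-case bounds that do not depend on the diameter. Table~\ref{tab} lists the results.

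\begin{table}[ht]
\centering
\caption{Rounds per batch. The lower bound for local counting is from~\cite{FKPRS}. The other two are proved in Section~\ref{sec:lower} for deterministic algorithms and sufficiently large $\alpha\le n^2$.}\label{tab}
\medskip\small
\begin{tabular}{@{}lllll@{}}
\toprule
Problem & Previous~\cite{FKPRS} & This work & Lower bound & Ref.\\
\midrule
local counting, $k\ge4$ & $O(\alpha^{1/2})$ & $\tO(\alpha^{1/2-1/(24k+2)})$ & $\Omega(\alpha^{1/4}/\log\alpha)$ & \S\ref{sec:main}\\
listing & $O(\alpha^{1/2})$ & $\tO(\alpha^{1/2-1/(24k+2)})$ & $\Omega(\alpha^{1/2-1/k}/\log n)$ & \S\ref{sec:main}\\
local counting, $k=3$ & $O(\alpha^{1/2})$ & $\tO(\alpha^{1/4})$ & --- & \S\ref{sec:tri}\\
membership listing & $O(\alpha^{1/2})$ & $O(1+\alpha^{1/2}/\log n)$ & $\Omega(1+\alpha^{1/2}/\log n)$ & \S\ref{sec:member}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Cliques of every fixed size}
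Our main result, Theorem~\ref{thm:main}, solves local counting and listing in $\tO(\alpha^{1/2-1/(24k+2)})$ rounds with $\tO(m)$ bits of state per node, where $m$ is the number of links. In particular, $1/2$ is not the exponent of clique detection for any fixed $k$. Together with the lower bound, the theorem shows that the optimal exponent of $\alpha$ for deterministic listing is $1/2-\Theta(1/k)$, when factors polylogarithmic in $n$ are ignored. (Section~\ref{sec:main}.)

\subsection{Triangles}
Local triangle counts can be maintained in $\tO(\alpha^{1/4})$ rounds. Between batches, a node stores only the graph $G$ and its own count. (Section~\ref{sec:tri}.)

\subsection{Membership listing}
The exact task solved in~\cite{FKPRS} takes $O(1+\alpha^{1/2}/\log n)$ rounds with the same auxiliary state, and no deterministic algorithm is asymptotically faster. Membership listing is therefore polynomially harder than the other two problems when $\alpha=n^{\Omega(1)}$. (Sections~\ref{sec:member} and~\ref{sec:lower}.)

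\subsection{Summary and open questions}
The bound of~\cite{FKPRS} does not depend on $n$, while our two polynomial improvements carry polylogarithmic factors. They take effect once $\alpha\ge\log^{C}n$ for a constant $C=C(k)$. The membership listing algorithm needs no such condition. We leave three questions open.
\begin{itemize}[noitemsep]
\item \emph{Small batches:} Can the polylogarithmic factors be removed?
\item \emph{Exact exponents:} What is the right constant in $1/2-\Theta(1/k)$ for listing? Does the exponent of detection also tend to $1/2$?
\item \emph{Local computation:} Can the same bounds be achieved with polynomial local work?
\end{itemize}

\subsection{Technical overview}

\paragraph{Confining the leftovers.}
Let $\delta=1/(6k)$. A batch of about $\tau^{2+\delta}$ changes has \emph{level} $\tau$ and is given $\tO(\tau)$ rounds. Every node reports $\tau$ changed edges to its neighbours and queues the others. However long this goes on, the unreported edges of level $\tau$ stay within a set $S_\tau$ of $\tO(\tau^{1+\delta})$ nodes. We group the cliques of $G$ into regions in which these sets can be made common knowledge. All further communication can then be planned from $G$ and the sets $S_\tau$.

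\paragraph{Sketches.}
Arbitrarily many nodes may be adjacent to $S_\tau$, so its small size does not yet give a small instance. We let every node publish a linear sketch of the labels around it. From these sketches, each node decodes the surroundings of all but $\tO(\tau^{1+2\delta})$ of its neighbours. Thus a node that misses a label has effectively bounded degree.

\paragraph{Combining levels.}
Different members of a clique may miss labels from very different levels. We show that if no member is sure of all labels, then the clique is covered by $k$ stars from a small family attached to a single expander. The expander stores these stars. The family is arranged so that a small batch only replaces small stars.

\section{Related work}

\subsection{Static clique listing}
Listing $k$-cliques takes $\widetilde\Theta(n^{1-2/k})$ rounds in \congest. The upper bounds are due to Chang et al.~\cite{CPSZ} and Censor-Hillel et al.~\cite{CCLL}, with deterministic versions in~\cite{CLV,CHS}. The lower bounds are from~\cite{IL,PRS,FGKO}, and Section~\ref{sec:lower} adapts their counting arguments. See~\cite{CK,DW} for lower bounds on detection. The upper bounds are polynomial in $n$, so recomputation is too slow when $\alpha$ is small.

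\subsection{Cliques in dynamic and supported models}
Bonne and Censor-Hillel~\cite{BC} and Chang et al.~\cite{CCCMY} study the bandwidth needed to find cliques when the topology itself undergoes one change at a time. Liu~\cite{Liu} allows batches with a constant number of changes per node, and Censor-Hillel et al.~\cite{CKS} give amortised bounds with temporarily inconsistent outputs. Our use of a known topology follows the idea of the supported model~\cite{SS}.

\subsection{Earlier techniques used in this work}
Assigning tuples of parts to nodes is due to Dolev, Lenzen and Peled~\cite{DLP}. Splitting a graph into expanders and a sparse remainder for subgraph listing comes from~\cite{CPSZ}. Treating outside nodes according to their number of neighbours in an expander comes from Eden et al.~\cite{EFFKO}; see also~\cite{CK,CCLL}. Routing and simulating parallel algorithms on expanders were developed in~\cite{GKS,GL}. Our sketches use random linear codes in the spirit of distributed source coding~\cite{SW}, and we encode sets by power sums as in set reconciliation~\cite{MTZ}. The analysis of the queues resembles that of cup games~\cite{DS}.

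\section{Model and preliminaries}

\subsection{Batch dynamic algorithms}
We use the model of~\cite{FKPRS}. The communication graph $G=(V,E)$ is connected and has $n$ nodes, with unique identifiers, and $m$ edges. A \emph{word} consists of $\Theta(\log n)$ bits, and in each synchronous round one word can cross each link in each direction. Local computation is free. A labelling $E\to\{0,1\}$ defines $H$. A clique of $G$ is \emph{present} if all its edges have label $1$.

A batch changes $\alpha\ge1$ labels. Each node sees the old and new labels of its incident edges and its own \emph{auxiliary state}. It must halt with a new auxiliary state, which determines its output. The initial states may be any computable function of $G$ and the initial labelling. For our algorithms, the valid states are those reachable from initial states by a sequence of batches.

\subsection{Notation}
We write $N(v)$ for the set of neighbours of $v$ in $G$, and $N^+(v)=N(v)\cup\{v\}$. An edge is \emph{inside} a set of nodes if both endpoints belong to the set. To \emph{announce} something is to send it to all neighbours.

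In Sections~\ref{sec:tri} and~\ref{sec:main}, every node stores $G$, so we may take $V=\{1,\dots,n\}$. When we prove that an object with some property exists, and the property depends only on data that the participating nodes share, they all use the lexicographically first such object. An exchange of words is \emph{planned} if the participants know the source and destination of every word in advance.

\subsection{Expanders}
Let $\phi=1/(8\log_2 n)$. An \emph{expander} is a subgraph $P$ of $G$ with positive integer node weights $b$, where $\deg_P(v)\le b(v)\le n$, such that every cut $(A,B)$ of $P$ has at least $\phi\min\{b(A),b(B)\}$ edges. The next two facts are standard, and we include proofs of the forms we need.

\begin{lemma}\label{lem:decomp}
The non-isolated nodes of any $J\subseteq G$ can be partitioned so that each part induces an expander in $J$ with weights $\deg_J$, and at most half of the edges of $J$ join different parts.
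\end{lemma}
\begin{proof}
While some part has a violating cut, split it and charge $\phi\deg_J(v)$ to each node $v$ on the lighter side. A node is charged at most $2\log_2n$ times. Hence at most $\phi\cdot2|E(J)|\cdot2\log_2n=|E(J)|/2$ edges are cut.
\end{proof}

\begin{lemma}\label{lem:route}
Let $t\ge1$. In an expander, a planned exchange in which each node $v$ sends and receives at most $t\,b(v)$ words takes $\tO(t)$ rounds.
\end{lemma}
\begin{proof}
Consider the random walk that leaves $v$ along each edge with probability $1/(2b(v))$ and otherwise stays. Its stationary distribution $\pi$ is proportional to $b$. By the conductance bound on mixing~\cite{SJ}, after $L=O(\phi^{-2}\log n)$ steps from any node its distribution is pointwise at least $\pi/2$.

Independently for each word, draw $z$ from $\pi$, and draw $L$-step walks from the source and from the destination, both conditioned to end at $z$. Every walk is at most twice as likely as it is without conditioning. By stationarity, the expected number of walks crossing a given edge in a given step is $O(t)$. By Chernoff's bound, there is an outcome in which all these numbers are $O(t+\log n)$. Send each word along its first walk and then backwards along its second. This takes $O(L(t+\log n))$ rounds.
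\end{proof}

\section{Optimal membership listing}\label{sec:member}

We begin by showing that $O(\alpha^{1/2})$ bits per link suffice to describe a batch, once the nodes have exchanged one word.

\begin{theorem}\label{thm:member}
Membership listing has a deterministic batch dynamic algorithm with $O(1+\alpha^{1/2}/\log n)$ rounds and $O(m\log n)$ bits of auxiliary state.
\end{theorem}
\begin{proof}
Node $v$ stores $G[N^+(v)]$ and its labels. After a batch, each node $u$ announces the number $d(u)$ of its changed edges. Suppose $d=d(u)\ge1$ and $v\in N(u)$. Both $u$ and $v$ now know the set
\[
C=\{w\in N(u)\cap N(v): d(w)\ge d\},
\]
whose size $c$ satisfies $cd\le2\alpha$. Node $u$ sends $v$ the index of $\{w\in C: uw\text{ changed}\}$ among the subsets of $C$ of size at most $d$. Since $i!\le d^i$ for $i\le d$, the number of these subsets is at most
\[
\sum_{i\le d}\frac{c^i}{i!}\le\sum_{i\le d}\frac{(cd)^i}{(i!)^2}\le\Bigl(\sum_{i\ge0}\frac{(cd)^{i/2}}{i!}\Bigr)^2\le e^{2\sqrt{2\alpha}}.
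\]
So the index has $O(\alpha^{1/2})$ bits. Both nodes know its length, and hence when they may halt. If $uw$ is a changed edge inside $N(v)$ with $d(u)\le d(w)$, then $v$ learns of it from $u$. Thus $v$ knows all labels in $G[N^+(v)]$.
\end{proof}

\section{Local triangle counting}\label{sec:tri}

For triangles, no information about past batches is needed beyond the counts. The changes that cannot be announced directly lie inside a small set of nodes, and this set touches every edge of the triangles they affect.

\begin{theorem}\label{thm:tri}
Local triangle counting has a deterministic batch dynamic algorithm with $\tO(\alpha^{1/4})$ rounds and $O(m\log n)$ bits of auxiliary state.
\end{theorem}
\begin{proof}
Each node stores $G$ and its count. Let $J_1=G$, apply Lemma~\ref{lem:decomp} to $J_i$, and let $J_{i+1}$ consist of the edges between parts. For each part $C$ of each $J_i$, form the graph $\Gamma$ of all edges of $J_i$ that have an endpoint in $C$. Every link lies in $O(\log n)$ of these graphs. Every triangle of $G$ lies in one of them: in the last $J_i$ that contains the triangle, one of its edges is inside a part. Assign each triangle to one such graph. It suffices to compute, using only the links of $\Gamma$, how the triangles assigned to $\Gamma$ change the counts.

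\emph{Sorting in $\Gamma$.} Let $b=\deg_\Gamma$. Nodes outside $C$ can spread their traffic evenly over their links to $C$, so the conclusion of Lemma~\ref{lem:route} holds in $\Gamma$. Lay out an array with $\Theta(t\,b(v))$ cells at each node $v$. Each layer of Batcher's sorting network~\cite{Bat}, or of a parallel prefix circuit, is a planned exchange. So we can sort and compute prefix sums on $O(t|E(\Gamma)|)$ words in $\tO(t)$ rounds. As usual, these two operations also implement a step of concurrent reads and writes: sort the requests together with the cells by address, propagate values within each address, and sort back.

\emph{Cheap edges.} Count the changed edges of $\Gamma$. If there are $a\ge1$ of them, let $t=\lceil a^{1/4}\rceil$. Let $S$ be the set of nodes with more than $t$ changed edges in $\Gamma$, so $|S|\le2t^3$. Let $B$ be the set of edges of $\Gamma$ that touch $S$, and compute $\beta=|B|$. Let $Z$ be the set of nodes with more than $\beta/t$ edges in $B$, so $|Z|\le2t$. Nodes announce whether they belong to $S$ and to $Z$.

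Call an edge \emph{cheap} if it touches $Z$, or if it has changed and is not inside $S$. In $O(t)$ rounds, every node announces the old and new labels of its edges to $Z$, and every node outside $S$ does the same for its changed edges. All members of a triangle then know which of its edges are cheap. If there is one, the member opposite the first cheap edge knows all three old and new labels and accounts for the triangle. Each node sends each neighbour the total resulting change in that neighbour's count.

\emph{The other triangles.} A triangle with a changed edge and no cheap edge has two members in $S$. It therefore lies in the graph $B'$ obtained from $B$ by deleting $Z$, which has maximum degree at most $\beta/t$. If $\beta\le t^2$, then $S\subseteq Z$ and $B'$ is empty. Otherwise let $h=\lceil\beta/t^2\rceil\le2\beta/t^2$.

Divide the nodes into $O(t)$ groups, each with total $B'$-degree at most $2\beta/t$. For each pair of groups, possibly equal, cut the edges of $B'$ between them into \emph{blocks} of at most $h$ edges. This gives $O(t^2)$ blocks. For each block, list all pairs $(u,c)$ such that $u$ is an endpoint of an edge of the block and $uc\in B'$. There are at most $4\beta/t$ pairs, and at most $2h$ share the same $c$. Cut the list into $O(t)$ pieces of size $O(h)$, keeping pairs with the same $c$ together.

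A \emph{job} is a block together with one of its pieces, including all old and new labels. There are $O(t^3)$ jobs of $O(h)$ words each. For a triangle $u<w<c$ of $B'$, exactly one job has $uw$ in its block and $(u,c),(w,c)$ in its piece. The jobs are built by a constant number of sorting, prefix sum and copying steps on $O(t\beta)$ words.

Since $b(S)\ge\beta$ and $|S|\le2t^3$, the nodes $u\in S$ with $b(u)\ge\beta/(4t^3)$ have total weight at least $\beta/2$. We can thus distribute all jobs by giving $O(t^3b(u)/\beta)$ of them to each such $u$. They occupy $O(t\,b(u))$ words and fit into its cells. For each job, $u$ computes the change in the count of each of the $O(h)$ nodes involved, considering only triangles assigned to $\Gamma$. These changes are sorted, summed and delivered in $\tO(t)$ rounds.
\end{proof}

\section{Counting and listing cliques of any fixed size}\label{sec:main}

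This section proves our main result. Fix $\delta=1/(6k)$, so that $1/(2+\delta)=1/2-1/(24k+2)$.

\begin{theorem}\label{thm:main}
For every fixed $k\ge3$, there is a deterministic batch dynamic \congest algorithm for local counting and listing of $k$-cliques that takes $\tO(\alpha^{1/2-1/(24k+2)})$ rounds and uses $\tO(m)$ bits of auxiliary state per node. Every $k$-clique of $H$ is listed exactly once.
\end{theorem}

Every node keeps a table with the last label it has learned for each edge. Initially all tables are correct. Only current labels are ever transmitted or decoded. Hence a node \emph{knows} a label, in the sense that its entry is correct, whenever it has learned the label since its last change.

\subsection{Regions}

For a power of two $\lambda$, let $G_\lambda$ consist of the edges of $G$ whose endpoints have at least $\lambda$ common neighbours in $G$. The \emph{width} of a $k$-clique $Q$ of $G$ is the largest such $\lambda$ for which $G_\lambda[Q]$ is connected. It exists because $k\ge3$.

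We use the sparse covers of Awerbuch and Peleg~\cite{AP}. In any $n$-node graph and for any $r\ge1$, there is a family of rooted subtrees of depth $O(r\log n)$ such that every ball of radius $r$ lies in the node set of some tree and every node lies in $O(\log n)$ trees. Apply this to every $G_\lambda$ with $r=k$. Assign each clique of width $\lambda$ to one tree of $G_\lambda$ that contains its members. A \emph{region} consists of $\lambda$, a tree with node set $U$, and the set $\K$ of cliques assigned to it.

A region will use only links with an endpoint in $U$. Each link then serves $O(\log^2n)$ regions, so all regions can run together at a polylogarithmic cost. We fix one region from now on. The definition of width gives it two complementary abilities.

\begin{lemma}\label{lem:broadcast}
Suppose that each node of $U$ knows whether it belongs to a set $S\subseteq U$. Then all nodes of $U$ can learn $S$ in $\tO(1+|S|/\lambda)$ rounds.
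\end{lemma}
\begin{proof}
Compute $|S|$ on the tree and announce it. Fix a prime $p$ with $n<p\le2n$. By Newton's identities, the power sums $\sum_{v\in S}v^i\in\F_p$ for $1\le i\le|S|$ determine $S$. It therefore suffices to add vectors of $\F_p^\lambda$ up the tree, and to send such a vector down the tree, in two rounds per layer.

For each non-root node $w$, fix a set $R_w$ of $\lambda$ common neighbours of $w$ and its parent. The vectors $\nu_x=(1,x,\dots,x^{\lambda-1})$ for $x\in R_w$ form a basis of $\F_p^\lambda$.

Going up, $w$ writes its vector as $y_w=\sum_{x\in R_w}c_{w,x}\nu_x$ and sends $c_{w,x}$ to $x$. Node $x$ sends each neighbour $u$ the sum of the coefficients it received from children of $u$. Node $u$ multiplies this sum by $\nu_x$ and adds over $x$, which gives the sum of its children's vectors.

Going down, $u$ sends $\langle y,\nu_x\rangle$ to each neighbour $x$. Node $x$ forwards it to the children $w$ of $u$ with $x\in R_w$, and these $\lambda$ values determine $y$ at $w$. In both directions, each link carries at most one word per round.
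\end{proof}

\begin{lemma}\label{lem:reset}
In $O(\lambda^2)$ rounds, all members of all cliques $Q\in\K$ can learn all labels of $Q$.
\end{lemma}
\begin{proof}
Consider all ordered pairs $(x,z)$ of adjacent nodes in $U$ with $|N(x)\cap N(z)|<2\lambda$. First, $z$ sends $x$ the labels of its edges to $N(x)\cap N(z)$. Second, $x$ sends $z$ all labels of edges inside $N(x)\cap N(z)$ that it received, from any node, in the first step.

Since $G_{2\lambda}[Q]$ is disconnected, $Q$ splits into non-empty sets $Q_1,Q_2$ such that all pairs across the split take part. Let $v\in Q_1$, and let $e$ be an edge of $Q$ not incident to $v$. If $e$ touches $Q_2$, then $v$ learns its label in the first step. Otherwise any $x\in Q_2$ learns it in the first step and sends it to $v$ in the second. The case $v\in Q_2$ is symmetric.
\end{proof}

From here on, nodes, edges and neighbourhoods refer to $G[U]$.

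\subsection{Levels, queues and pools}

The region starts each batch by counting its changed edges on the tree. If there are none, it does nothing. If there are $a\ge1$, the \emph{level} of the batch is the least power of two $t\ge1$ with $a\le t^{2+\delta}$. Then $t\le2\alpha^{1/(2+\delta)}$, and our aim is to finish in $\tO(t)$ rounds. For levels $\tau$ and $\rho$, write
\[
\tau\prec\rho\quad\text{if}\quad\tau^{1+\delta}<\rho.
\]

For each level $\tau<\lambda^2$, every node has a \emph{$\tau$-queue}, which is an initially empty set of incident edges. Let $S_\tau$ be the set of nodes whose $\tau$-queue is non-empty. A batch of level $t\ge\lambda^2$ causes a \emph{reset}: we apply Lemma~\ref{lem:reset} and empty all queues. A batch of level $t<\lambda^2$ begins as follows.
\begin{enumerate}
\item Every changed edge is added to the $t$-queues of both endpoints. Every node then removes $t$ edges from its $t$-queue, or all if there are fewer, and announces their labels.
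\item For each $\tau\prec t$, every node of $S_\tau$ announces the labels of its edges to $S_\tau$ and empties its $\tau$-queue.
\item All nodes learn the new set $S_t$ by Lemma~\ref{lem:broadcast}.
\end{enumerate}
Thus all nodes of the region know all sets $S_\tau$. Outside batches of level $\tau$, the set $S_\tau$ can change only by becoming empty.

\begin{lemma}\label{lem:queue}
Except during Step (1), we have $|S_\tau|=O(\tau^{1+\delta}\log n)$.
\end{lemma}
\begin{proof}
Count only batches of level $\tau$. Suppose that the queue of $u\in S_\tau$ last became non-empty in the $r$th most recent batch. In each of the last $r$ batches, $u$ removed exactly $\tau$ edges. If $r\le2n$, these batches added at least $r\tau$ edges to the queue. If $r>2n$, the last $2n$ batches added at least $2n\tau-n\ge n\tau$ edges, because a queue holds fewer than $n$ edges.

In both cases there is a power of two $s\le4n$ such that the last $s$ batches (all batches, if there are fewer) added at least $s\tau/4$ edges at $u$. These batches made at most $2s\tau^{2+\delta}$ additions in total. So each of the $O(\log n)$ values of $s$ accounts for at most $8\tau^{1+\delta}$ nodes.
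\end{proof}

We decompose $G[S_\tau]$ as follows, without regard to labels. Repeatedly delete a node of degree less than $\tau$, calling its remaining edges \emph{sparse} and orienting them away from it. Apply Lemma~\ref{lem:decomp} to what is left, and call each resulting expander with at least two nodes a \emph{pool of level $\tau$}. Repeat the whole procedure on the edges between parts. It ends after $O(\log n)$ iterations, and has the following properties.
\begin{itemize}
\item Every edge inside $S_\tau$ is sparse or belongs to a pool of level $\tau$.
\item Every node has $\tO(\tau)$ outgoing sparse edges and lies in $O(\log n)$ pools of level $\tau$.
\item All weights in a pool are at least $\tau$. The cut around a single node then shows that a pool has at least $\phi\tau$ nodes. Hence there are $\tO(\tau^\delta)$ pools of level $\tau$.
\end{itemize}
Let $q_\tau=\lceil\tau^{1/k}\rceil=\lceil\tau^{6\delta}\rceil\le\tau$. The \emph{reach} $T(P)$ of a pool $P$ of level $\tau$ consists of $V(P)$ and all nodes with at least $q_\tau$ neighbours in $V(P)$.

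\subsection{Sketching neighbourhoods}

The next lemma bounds the number of neighbours whose surroundings a node fails to learn. The bound does not depend on the degree of the node.

\begin{lemma}\label{lem:sketch}
For every $S\subseteq U$ and integer $\tau\ge1$, there are sets $X(u)\subseteq N^+(u)$ for $u\in U$, independent of the labels and of size at most $2\lceil|S|^2/\tau\rceil$, with the following property. If all nodes know $S$, then in $O(\tau)$ rounds every $u$ can learn the labels of all edges inside $S\cap N^+(x)$, for all $x\in N^+(u)\setminus X(u)$.
\end{lemma}
\begin{proof}
Assume $S\ne\emptyset$, and let $r=\lceil|S|^2/\tau\rceil$ and $s=2\tau\lceil\log_2n\rceil$. The labels inside $S$ form a vector $\ell$ in $W=\F_2^{E(G[S])}$. Let $\pi_x$ be the projection of $W$ onto the edges inside $S\cap N^+(x)$. For each $x$, independently choose a uniformly random linear map $M_x$ from $\pi_xW$ to $\F_2^s$.

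Say that $x$ \emph{misses} $d\in W$ if $\pi_xd\ne0$ and $M_x\pi_xd=0$. This has probability at most $2^{-s}$. So the probability that some vector is missed by $r$ nodes is at most
\[
2^{|S|^2/2}\,n^r\,2^{-sr}\le2^{|S|^2/2-\tau r}<1.
\]
Fix maps for which this does not happen, and define
\[
K_u=\{d\in W: M_x\pi_xd=0\text{ for all }x\in N^+(u)\},\qquad
X(u)=\{x\in N^+(u):\pi_xK_u\ne\{0\}\}.
\]
Each $x\in X(u)$ misses a uniformly random element of the subspace $K_u$ with probability at least $1/2$. Every element is missed by fewer than $r$ nodes, so $|X(u)|\le2r$.

Assign each edge to its smaller endpoint. Each neighbour of $x$ sends $x$ the contribution of its assigned edges to $M_x\pi_x\ell$. Node $x$ adds these contributions to its own and announces the result. Both steps send $s$ bits per link. Now $u$ knows $\ell$ modulo $K_u$, which determines $\pi_x\ell$ for all $x\in N^+(u)\setminus X(u)$.
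\end{proof}

Let $X_\tau(u)$ be the sets given by the lemma for $S_\tau$ and $\tau$. They are empty if $S_\tau$ is empty. For two levels $\tau,\sigma$, possibly equal, define
\[
A_{\tau,\sigma}(x)=\{u\in S_\tau: x\in X_\sigma(u)\},\qquad
Y_{\tau,\sigma}=\bigl\{x\in U:|A_{\tau,\sigma}(x)|>\min\{\tau,\sigma\}\bigr\}.
\]
Lemmas~\ref{lem:queue} and~\ref{lem:sketch}, followed by counting the pairs $(u,x)$, give
\begin{equation}\label{eq:sizes}
|X_\tau(u)|=\tO(\tau^{1+2\delta}),\qquad
|Y_{\tau,\sigma}|=\tO\Bigl(\frac{\tau^{1+\delta}\sigma^{1+2\delta}}{\min\{\tau,\sigma\}}\Bigr).
\end{equation}

\subsection{Informing the members of a clique}

A batch of level $t<\lambda^2$ continues with the following steps.
\begin{enumerate}[start=4]
\item Every node announces the labels of its outgoing sparse edges of level $t$.
\item For each pool $P$ of level $t$, every node $z\notin T(P)$ collects the labels of all edges inside $N(z)\cap V(P)$ from their endpoints, and announces them.
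\item Run the algorithm of Lemma~\ref{lem:sketch} for $S_t$ and $t$.
\item For each pair $(\tau,\sigma)$ with $t\in\{\tau,\sigma\}$, every node $x\notin Y_{\tau,\sigma}$ receives from each neighbour the labels of that neighbour's edges to $A_{\tau,\sigma}(x)$.
\item For each pool $P$ of a level $\rho$ with $t\prec\rho$, all nodes of $P$ learn the edges inside $T(P)$ that changed in this batch, with their new labels.
\end{enumerate}

\begin{lemma}\label{lem:time}
Steps (1)--(8) take $\tO(t)$ rounds.
\end{lemma}
\begin{proof}
This is immediate for Steps (1), (4), (6) and (7), as there are $O(\log n)$ levels. In Step (2), $|S_\tau|=\tO(\tau^{1+\delta})=\tO(t)$. Step (3) takes $\tO(1+t^{1+\delta}/\lambda)$ rounds, and $t^\delta\le\sqrt t<\lambda$. Step (5) takes $\tO(t^\delta q_t^2)=\tO(t^{13\delta})$ rounds, and $13\delta<1$.

For Step (8), orient each changed edge away from the endpoint with fewer changed edges, breaking ties by identifier. A node with $d$ outgoing edges has $d$ neighbours with at least $d$ changed edges each. So $d\le\sqrt{2t^{2+\delta}}\le2tq_\rho$. Each node of $T(P)\setminus V(P)$ spreads its outgoing changed edges inside $T(P)$ evenly over its neighbours in $P$, in $O(t)$ rounds.

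The nodes of $P$ now jointly hold the required edges, of which there are at most $t^{2+\delta}\le t\rho$. Arrange these nodes in a virtual balanced binary tree. Pass the union of the edges up the tree and then down, padding every message to $\Theta(t\rho)$ words. Because of the padding, each layer of the tree is a planned exchange. It takes $\tO(t)$ rounds by Lemma~\ref{lem:route}, as all weights are at least $\rho$.

A pool uses only links that touch it, and each node lies in $O(\log^2n)$ pools. So all pools can do this simultaneously.
\end{proof}

We now describe the only situation in which these steps may fail to deliver a label.

\begin{definition}\label{def:hidden}
Let $x\in Q\in\K$, and let $e$ be an edge of $Q$ that belongs to a pool $P$ of level $\tau$. The pair $(e,P)$ is \emph{hidden from $x$ in $Q$} if all of the following hold:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $Q\subseteq T(P)$;
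\item $Q\subseteq X_\tau(x)$;
\item $x\in Y_{\tau,\sigma}$ for every level $\sigma$ such that $x\in X_\sigma(u)$ for an endpoint $u$ of $e$;
\item there is no pool $P'$ of a level $\rho$ with $\tau\prec\rho$, $x\in V(P')$ and $Q\subseteq T(P')$.
\end{enumerate}
If no pair is hidden from $x$ in $Q$, then $x$ is an \emph{informed} member of $Q$.
\end{definition}

The definition depends only on $G$ and the sets $S_\tau$. All nodes of the region therefore agree on who is informed.

\begin{lemma}\label{lem:informed}
After each batch, every informed member $x$ of a clique $Q\in\K$ knows all labels of $Q$.
\end{lemma}
\begin{proof}
Let $e$ be an edge of $Q$. If $e$ has not changed since the last reset, or since initialisation if there was none, then $x$ knows its label. Otherwise let $\tau$ be the level of the batch that last changed it. That batch put $e$ into two $\tau$-queues. When $e$ first leaves one of them, in Step (1) or (2), an endpoint announces its label, and so $x$ knows it.

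We may thus assume that $e$ is still in both queues. Then $e$ is inside $S_\tau$. The set $S_\tau$ has not changed since the latest batch of level $\tau$, and neither has the label of $e$. If $e$ is sparse, it was announced in Step (4) of that batch. Otherwise $e$ belongs to a pool $P$ of level $\tau$, and one of the four conditions fails for $(e,P)$.

If (a) fails, take $z\in Q\setminus T(P)$. Then $e$ is inside $N(z)\cap V(P)$, so $z$ collected and announced its label in Step (5) of that batch.

If (b) fails, take $z\in Q\setminus X_\tau(x)$. Then $z\in N^+(x)$ and $e$ is inside $S_\tau\cap N^+(z)$, so $x$ decoded the label in Step (6) of that batch.

If (c) fails, then for some $\sigma$ we have $x\notin Y_{\tau,\sigma}$, and $A_{\tau,\sigma}(x)$ contains an endpoint of $e$. Both $S_\tau$ and $S_\sigma$ are then non-empty. Hence they already had their current values in Step (7) of the latest batch of level $\tau$ or $\sigma$. This batch is no earlier than the last change of $e$. In that step, $x$ received the label from the other endpoint, unless $x$ is that endpoint itself.

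If (d) fails, let $P'$ be a pool of level $\rho$ that witnesses this. No batch of level $\rho$ has arrived since $e$ last changed, since its Step (2) would have emptied the $\tau$-queues. So $P'$ already existed when $e$ last changed, and $x$ learned the label in Step (8).
\end{proof}

\subsection{Cliques without an informed member}

Let $P$ be a pool of level $\rho$. For each pair of levels $\tau,\sigma\le\rho$ with $\tau\le\sigma^{1+\delta}$, the \emph{layer} $(P,\tau,\sigma)$ contains one \emph{star} for each node $x\in Y_{\tau,\sigma}\cap T(P)$. This star has centre $x$ and consists of the edges from $x$ to the other nodes of $X_\tau(x)\cap T(P)$. A pool has $O(\log^2n)$ layers.

\begin{lemma}\label{lem:cover}
If $Q\in\K$ has no informed member, then there is a pool $P$ such that every $x\in Q$ is the centre of a star, in some layer of $P$, that contains all edges of $Q$ at $x$.
\end{lemma}
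\begin{proof}
For each $x\in Q$, choose a pair $(e_x,P_x)$ hidden from $x$ in $Q$, and let $\tau_x$ be the level of $P_x$. Let $P$ be one of these pools of the largest level $\rho$. By (a), $Q\subseteq T(P)$.

Fix $x\in Q$, and let $u$ be an endpoint of $e_x$. We have $u\in V(P_x)$ and $Q\subseteq T(P_x)$, so condition (d) for $u$ gives $\tau_x\le\tau_u^{1+\delta}$. Thus $(P,\tau_x,\tau_u)$ is a layer. Condition (b) for $u$ gives $x\in X_{\tau_u}(u)$. Condition (c) for $x$ then gives $x\in Y_{\tau_x,\tau_u}$, so this layer has a star with centre $x$. Finally, condition (b) for $x$ gives $Q\subseteq X_{\tau_x}(x)\cap T(P)$, so the star contains all edges of $Q$ at $x$.
\end{proof}

\paragraph{Storing the stars.}
Fix a pool $P$ of level $\rho$, and write $g=\rho^\delta$ and $q=q_\rho\ge g^6$. By~\eqref{eq:sizes}, the layer $(P,\tau,\sigma)$ has $\tO(\rho g^3)$ stars with $\tO(\tau g^2)$ edges each. In each layer, colour the stars cyclically with $1,\dots,q$ in the order of their centres. Over all layers, the number of stars of any one colour is
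\begin{equation}\label{eq:colour}
\tO(1+\rho g^3/q)=\tO(\rho/g^3).
\end{equation}

There are $q^k\le2^k\rho$ ordered $k$-tuples of colours, and $P$ has at least $\phi\rho$ nodes. Distribute the tuples evenly, in a way that depends only on $P$ and $\rho$, so that each node holds $\tO(1)$ of them. The \emph{keepers} of a colour are the nodes holding a tuple that contains it. Arrange the keepers of each colour in a virtual balanced binary tree. Each node belongs to $\tO(1)$ of these \emph{colour trees}. A batch of level $t<\lambda^2$ has one more step.
\begin{enumerate}[start=9]
\item For each pool $P$, of any level $\rho$, and each layer $(P,\tau,\sigma)$ with $\tau\le t\rho^\delta$, the centre of every star sends the labels of the star to all keepers of its colour.
\end{enumerate}

\begin{lemma}\label{lem:keepers}
After each batch, the keepers of each colour know all labels of all stars of that colour.
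\end{lemma}
\begin{proof}
Initially and after a reset there are no pools. Consider a batch of level $t<\lambda^2$ and a layer $(P,\tau,\sigma)$ that Step (9) skips, so $\tau>tg$. Then $\rho\ge\tau>t$. Also $\sigma>t$, because $\tau\le\sigma^{1+\delta}\le\sigma g$. The batch has therefore changed none of $S_\rho,S_\tau,S_\sigma$. The layer existed before the batch, with the same stars, colours and keepers, and by induction these keepers knew its old labels.

Moreover, $\rho>tg\ge t^{1+\delta}$, that is, $t\prec\rho$. All edges of the layer are inside $T(P)$, so Step (8) told the keepers about every change to them.
\end{proof}

\begin{lemma}\label{lem:upload}
Step (9) takes $\tO(t)$ rounds. Furthermore, suppose that every keeper holds an $O(\log n)$-bit integer for each star of each of its colours. Then in $\tO(1)$ rounds the centre of every star can learn the sum of the integers held for that star.
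\end{lemma}
\begin{proof}
As in Lemma~\ref{lem:time}, it suffices to treat one pool, using only links that touch it. A star sent in Step (9) has $\tO(\tau g^2)=\tO(tg^3)$ edges. So each centre sends $\tO(tq)$ words. By~\eqref{eq:colour}, each colour accounts for $\tO(t\rho)$ words, and there are $\tO(t\rho q)$ words in total.

A centre outside $P$ has at least $q$ neighbours in $P$. Suppose it hands each word to a uniformly random one. Then each link carries $\tO(t)$ words in expectation, and each node of $P$ receives $\tO(t\rho)$ words in expectation. By Chernoff's bound, some assignment meets all these bounds up to a logarithmic factor. The stars do not depend on the labels, so all nodes can agree on such an assignment. A centre in $P$ keeps its $\tO(tq)\le\tO(t\rho)$ words.

Next, the words of each colour move to the root of its colour tree, and then down the tree. These are $O(\log n)$ planned exchanges in which each node sends and receives $\tO(t\rho)$ words. By Lemma~\ref{lem:route}, they take $\tO(t)$ rounds.

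For the second claim, add the integers up each colour tree. By~\eqref{eq:colour}, each message has $\tO(\rho)$ words. Then return one sum per star from the root to the centre, by reversing the routing above with one word per star and $t=1$.
\end{proof}

\subsection{Producing the output}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After a reset or Steps (1)--(9), we give each clique $Q\in\K$ an \emph{owner}. If $Q$ has an informed member, the smallest such member is the owner. Otherwise, take the first pool and the first choice of $k$ stars satisfying Lemma~\ref{lem:cover}. Ordered by their centres, the stars define a tuple of colours, and the node holding that tuple is the owner. All nodes of the region can compute this assignment without communication. By Lemmas~\ref{lem:informed} and~\ref{lem:keepers}, the owner knows all labels of $Q$. It lists $Q$ if $Q$ is present. Every $k$-clique of $G$ belongs to exactly one region, so every $k$-clique of $H$ is listed exactly once.

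For local counting, each node considers the present cliques that it owns as an informed member, and tells each neighbour how many of them contain that neighbour. This takes $O(1)$ rounds, since all counts are at most $n^k$. For the other cliques, each keeper counts, for every star, the present cliques it owns for which that star was chosen. Lemma~\ref{lem:upload} delivers the totals to the centres. Exactly one star was chosen for each member of such a clique. So each node obtains its count by adding these numbers, and those for the cliques it owns as a member, over all its regions.

By Lemmas~\ref{lem:reset}, \ref{lem:time} and~\ref{lem:upload}, a region spends $\tO(t)=\tO(\alpha^{1/(2+\delta)})$ rounds on a batch. Its nodes learn $t$ at the start and announce it to the relays of Lemma~\ref{lem:broadcast}. Hence every participant knows the schedule and when it may halt.

A node stores $G$ and its table of labels. For each of its $O(\log^2n)$ regions, it also stores a count, $O(\log n)$ queues and the sets $S_\tau$. Everything else, including its list, can be computed from these $\tO(m)$ bits.
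\end{proof}

\section{Lower bounds}\label{sec:lower}

Finally, we transfer the counting arguments of~\cite{IL,PRS,FGKO} to the batch dynamic model. Auxiliary state does not help against them, because it is fixed before the batch is chosen.

\begin{theorem}\label{thm:lower}
Fix $k\ge3$. For all sufficiently large $\alpha$ and all $n\ge\sqrt\alpha$, there is an $n$-node network on which every deterministic algorithm, with any amount of auxiliary state, needs for some batch of at most $\alpha$ changes
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\Omega(1+\alpha^{1/2}/\log n)$ rounds for membership listing, and
\item $\Omega(\alpha^{1/2-1/k}/\log n)$ rounds for listing.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a complete graph on $s=\lfloor\sqrt\alpha\rfloor$ nodes, and attach a path of $n-s$ further nodes to one of them. Start with all labels $0$ and fix a valid auxiliary state. The batch inserts a subset of the $\binom s2\le\alpha$ edges of the complete graph. Let $T$ be the largest running time over these batches.

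For (a), fix a set $C$ of $k-2$ nodes of the complete graph and a node $v\in C$. Insert all of its edges that touch $C$, and an arbitrary subset of the other $\binom{s-k+2}{2}$ edges. The input of $v$ is the same for all subsets, but its output determines the subset. As $v$ receives $O(sT\log n)$ bits, we get $T=\Omega(s/\log n)$. In particular, $T\ge1$.

For (b), insert each edge independently with probability $1/2$. Regard the path and the node it is attached to as one player, and every other node as its own player. The output of a player is determined by its \emph{view}, consisting of its incident labels and the messages it receives from other players. A player has at most $2^B$ views, where $B=O(s+sT\log n)$.

If the cliques listed in some view cover $r$ edges, then that view has probability at most $2^{-r}$, since all these edges must be present. So with probability at least $1-s2^{-s}$, every player's list covers at most $B+s$ edges. The expected fraction of $k$-sets that are present cliques is $2^{-\binom k2}$. Hence with probability at least $2^{-\binom k2-1}$ there are $\Omega(s^k)$ present cliques. For large $s$, some batch has both properties.

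A graph with $r$ edges has $O(r^{k/2})$ cliques of size $k$, by the Kruskal--Katona theorem. Therefore $s(B+s)^{k/2}=\Omega(s^k)$. This gives $1+T\log n=\Omega(s^{1-2/k})$, and the claim follows.
\end{proof}

\end{document}
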